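# The Critical Privacy Budget of Differentially Private Perturbed Push-Sum and Its Relation to Cover Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Differentially Private Perturbed Push-Sum (DPPS) protocol scales its Laplace noise to the largest $L_1$ distance between two nodes. The noise enlarges that distance, so the sensitivity can explode. We ask for the smallest per-round privacy budget at which some valid sensitivity estimator avoids the explosion. We prove that a fixed network has a critical budget $\varepsilon_c$. Above it, the real sensitivity stays bounded in mean square. Below it, every valid estimator grows exponentially in mean square. We determine $\varepsilon_c$ up to universal constants for every lazy doubly stochastic network and every dimension. For $N$ nodes, $d$ shared parameters, and symmetric or circulant weights,
$$\varepsilon_c\asymp d\sqrt{t_{\rm hit}/N}+\sqrt{d\,t_{\rm cov}/N}+\ln N,$$
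where $t_{\rm hit}$ and $t_{\rm cov}$ are the maximal hitting time and the cover time of a random walk on the network. In particular, node degree does not determine stability.

## I. Introduction

Zhou, Xue and Chen [1] introduced DPPS to place differential privacy in the communication layer of a decentralized network. In each round, the nodes agree on an upper bound for the distance between their messages and calibrate Laplace noise to it. That work observes that accumulated noise may make its bound diverge. It responds with synchronization and with partial communication, in an algorithm called PartPSP, and its convergence theorem assumes bounded sensitivity.

This leaves a basic question. Is the explosion a defect of one estimator, or is there a budget below which no estimator can work? If there is, which feature of the network sets it?

The first challenge is that the sensitivity is a maximum over pairs of nodes. The closest earlier results concern quadratic quantities. For additive noise, Xiao, Boyd and Kim [2] express the mean-square disagreement through eigenvalues, and Jadbabaie and Olshevsky [3] express it through hitting times. For state-dependent noise, Li, Wu and Zhang [4] give sufficient conditions and, for homogeneous linear intensities, an exact threshold. Allegra et al. [5] compute thresholds on lattices and find that the stability margin can vanish in low dimension. These exact thresholds rely on linear equations for second moments, which DPPS does not have.

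The second challenge is that the noise level depends on the past noise. Ding, Lee and Peres [6] relate the maximum of a Gaussian free field to the cover time. In DPPS, however, the state is not Gaussian. Its noise level can collapse or spike on every time scale up to the mixing time, and a union bound over these times does not give universal constants.

Our contributions are as follows.

- We show that one critical budget governs all valid estimators and all bounded adaptive perturbations, including clipped gradients (Theorem 1).
- We determine this budget up to universal constants, for directed as well as undirected lazy networks (Theorem 2 and Corollary 1). To our knowledge, the cover time has not previously appeared in a consensus stability threshold.
- We separate the two degree-two topologies of [1]. The 2-Out graph needs a budget of order $d\sqrt N$, whereas order $d+\ln N$ suffices on the EXP graph.

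Section II states the problem and Section III develops the tools. Section IV gives the theorems, Section V applies them, and Section VI concludes.

## II. Preliminaries

The letters $c,C$ denote positive universal constants that may change between uses, and $\asymp$ means equality up to such constants. Table I lists the main symbols.

**Table I. Main symbols**

| Symbol | Description |
|---|---|
| $N,\ d$ | numbers of nodes and shared parameters |
| $L$ | $d+\ln N$ |
| $W,\ J$ | weight matrix and averaging matrix $\mathbf 1\mathbf 1^T/N$ |
| $D(x)$ | $\max_{i,j}\lVert x_i-x_j\rVert_1$, for $x\in\mathbb R^{N\times d}$ with rows $x_i$ |
| $Z_t,\ G_t$ | $N\times d$ matrices with i.i.d. $Lap(0,1)$ and $\mathcal N(0,1)$ entries |

### A. Network Settings

**Assumption 1.** *The matrix $W\ne J$ is doubly stochastic, has positive diagonal, and has a strongly connected graph.*

Thus $W^k\to J$ geometrically, $D(Wx)\le D(x)$, and $WW^T\preceq I$. We call the network *lazy* if $N\ge3$ and every $W_{ii}\ge1/2$.

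**Definition 1.** *Let $\eta=\sum_{k\ge0}(W^k-J)\zeta_k$, where the $\zeta_k$ are independent standard Gaussian vectors in $\mathbb R^N$. Set*
$$R_{ij}=\mathbb E(\eta_i-\eta_j)^2=\sum_{k\ge0}\|(e_i-e_j)^TW^k\|_2^2,\qquad R=\max_{i,j}R_{ij},$$
$$\beta=\mathbb E\max_i\eta_i,\qquad \Theta=d\sqrt R+\sqrt d\,\beta+\ln N.$$

Since $R\ge2$, we have $\Theta\ge L$. We use two published results.

**Fact 1** (majorizing measures [7]). *In the metric $\sqrt{R_{ij}}$, there are nonempty sets $V_n\subseteq[N]$ with $|V_n|\le2^{2^n}$ and $\max_i\sum_{n\ge0}2^{n/2}\operatorname{dist}(i,V_n)\le C\beta$.*

**Fact 2** ([6, Theorem 1.9] with [7]). *The random walk on a connected electrical network of total conductance $\mathcal C$ has $t_{\rm cov}\asymp\mathcal C(\mathbb E\max_i\varphi_i)^2$. Here $\varphi$ is any centered Gaussian vector for which $\mathbb E(\varphi_i-\varphi_j)^2$ is the effective resistance.*

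### B. Security Model

With doubly stochastic weights, the normalizing scalars of DPPS equal one. Let the rows of $X_t$ be the shared parameters just before noise is added. The protocol is then
$$X_{t+1}=W\big(X_t+\varepsilon^{-1}S_tZ_t\big)+U_{t+1},\tag{1}$$
where $\varepsilon$ is the per-round budget, written $b/\gamma_n$ in [1].

The state $X_0$ is deterministic with $D(X_0)>0$. The estimate $S_t\ge0$ and the perturbation $U_t$ are adapted to a filtration $(\mathcal F_t)$. The noise $Z_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. We assume $D(U_t)\le g$ for a constant $g$, as gradient clipping ensures in PartPSP.

The privacy requirement of [1] is that the message densities of any two nodes have ratio at most $e^\varepsilon$. For Laplace noise, the largest log-ratio is $\varepsilon D(X_t)/S_t$. The requirement is therefore equivalent to the following.

**Definition 2.** *An estimator is valid if $S_t\ge D(X_t)$ almost surely for every $t$. We call $D(X_t)$ the real sensitivity.*

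### C. Stability Problem

**Problem 1.** *For which $\varepsilon$ does some valid estimator satisfy $\sup_t\mathbb ES_t^2<\infty$?*

We place no limit on the estimator's memory or communication. A deterministic bound on $S_t$ is impossible, because Laplace noise is unbounded. A second-moment bound is what the noise estimate in the convergence proof of [1, Lemma 5] needs.

## III. Methodology

### A. Comparison of Estimators

Define
$$\mathcal Pf(x)=\mathbb Ef\big(W(x+\varepsilon^{-1}D(x)Z)\big),\qquad v_t=\mathcal P^t(D^2).$$
Thus $v_t(x)=\mathbb ED(X_t)^2$ for the *reference process*, which is (1) with $X_0=x$, $S_t=D(X_t)$ and $U_t=0$. We call $\varepsilon$ *stable* if $\sum_tv_t(x)<\infty$ for all $x$.

A *Gaussian run* from $x$ is a process
$$Y_0=x,\qquad Y_{k+1}=W(Y_k+\sigma_kG_k),\qquad 0\le\sigma_k\le D(Y_k)/\varepsilon,$$
where $\sigma_k$ is a Borel function of $x,G_0,\dots,G_{k-1}$. The next lemma is an instance of the propagation of convexity used in [8], [9].

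**Lemma 1.** *Let $f\ge0$ be convex with at most quadratic growth.*

*(a) The function $\mathbb Ef(W(x+\sigma Z))$ is convex in $(x,\sigma)$ and nondecreasing in $\sigma\ge0$. The function $\mathcal Pf$ is convex.*

*(b) Every Gaussian run from $x$ satisfies $\mathbb Ef(Y_t)\le\mathcal P^tf(x)$.*

*Proof.* The function in (a) is jointly convex and even in $\sigma$, hence nondecreasing for $\sigma\ge0$. Substituting the convex function $D(x)/\varepsilon$ for $\sigma$ preserves convexity.

A standard Laplace variable is a standard Gaussian times $\sqrt{2E}$, where $E$ is an independent unit exponential. Since $\mathbb E\sqrt{2E}>1$, Jensen's inequality and the same monotonicity give $\mathbb Ef(W(x+\sigma G))\le\mathcal Pf(x)$ for $0\le\sigma\le D(x)/\varepsilon$. Induction proves (b). ∎

### B. Noise Amplification

Let $\mathcal A=\{(e_i-e_j)s^T:i,j\in[N],\ s\in\{\pm1\}^d\}$, so that $D(x)=\max_{\theta\in\mathcal A}\langle\theta,x\rangle$. Define
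$$w_k(\theta)=\|(W^T)^k\theta\|_F^2,\qquad r(\ell)^2=\max_{\theta\in\mathcal A}\sum_{k>\ell}w_k(\theta),$$
$$\Gamma(\ell,\ell')=\mathbb ED\Big(\sum_{\ell<k\le\ell'}(W^k-J)G_k\Big).$$
Both $w_k$ and $r$ are nonincreasing. As a function of the interval $(\ell,\ell']$, $\Gamma$ is subadditive and increases under inclusion. It does not increase when the interval is shifted to the right.

The next definition measures how much noise a persistent disagreement can generate.

**Definition 3.** *A pair $(m,a)$, with $m\ge1$ an integer and $a>0$, is attainable if some Borel rule gives, for every $x$ with $D(W^mx)\ge1$, a Gaussian run from $x$ whose energy $\sum_{k<m}\sigma_k^2$ is at least $a^2m$ with probability at least $1/2$.*

The pair $(1,1/\varepsilon)$ is attainable. By cutting off the noise, we may assume that the energy never exceeds $a^2m$. By scaling, the rule can be run at any *level* $h\le D(W^mx)$, with target energy $h^2a^2m$.

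**Lemma 2.** *Let $\varepsilon$ be stable. If*
$$\frac1m\sum_{k<m}v_{u+k}(x)\ge\frac{\varepsilon^2\alpha^2}{2}D(W^\ell x)^2\quad\text{for all }x,\tag{2}$$
*then $\alpha\,r(\ell)\le1$. Every attainable pair satisfies (2) with $(u,\alpha,\ell)=(0,a,m)$, so $a\,r(m)\le1$.*

*Proof.* This is the usual mean-square small-gain computation. Start the reference process at $x$ with $D(x)>0$, and put $V=\sum_tv_t(x)\in(0,\infty)$. Orthogonality of the noise terms gives
$$\mathbb ED(W^\ell X_t)^2\ge\mathbb E\langle\theta,W^\ell X_t\rangle^2\ge\frac2{\varepsilon^2}\sum_{k<t}v_k(x)\,w_{\ell+t-k}(\theta).$$
Evaluate (2) at $X_t$, take expectations, and sum over $t$. Maximizing over $\theta$ gives $V\ge\alpha^2r(\ell)^2V$. The last claim follows from $\varepsilon^2\mathbb E\sigma_k^2\le\mathbb ED(Y_k)^2\le v_k(x)$ and homogeneity. ∎

Our lower bound turns an attainable pair into a stronger pair on a longer time scale. It uses the following Gaussian run, which is only a proof device.

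> **Algorithm 1: Block Amplification**
>
> **Input:** an attainable pair $(m,a)$, a cap $H>0$, a multiple $T$ of $m$, and $Y_0=x$.
>
> **For** $t=0,m,\dots,T-m$:
> 1. Set $h=\min\{H,D(W^mY_t)\}$.
> 2. Run the rule for $(m,a)$ at level $h$ for $m$ rounds.
> 3. Call the block *successful* if its energy equals $h^2a^2m$.

## IV. Theoretical Guarantees

### A. Existence of the Critical Budget

**Theorem 1.** *Under Assumption 1, there is a threshold $\varepsilon_c=\varepsilon_c(W,d)$ with the following properties.*

*(a) If $\varepsilon>\varepsilon_c$, then $\varepsilon$ is stable, and the estimator $S_t=D(X_t)$ satisfies $\|S_t\|_{L^2}\le K(\rho^tD(X_0)+g)$ with $\rho<1$.*

*(b) If $\varepsilon<\varepsilon_c$, then every valid estimator satisfies $\|S_t\|_{L^2}\ge\kappa\rho^t$ with $\rho>1$.*

*Here $\rho$ and $K$ depend only on $W,d,\varepsilon$, and $\kappa>0$ may also depend on $X_0$ and $g$.*

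*Proof.* **Growth rate.** By Lemma 1, $v_t$ is convex. It is also even and homogeneous of degree two, so $\nu_t=\sqrt{v_t}$ is a seminorm. It vanishes where $D$ does. Put $\mu_t=\max_{D(x)\le1}\nu_t(x)$.

Fix $t\ge1$ and $x$ with $D(x)=1$. Let $\nu(y)=\nu_{t-1}(Wy)$, let $|\nu|$ be its maximum on $\{D\le1\}$, and let $\phi(\sigma)=\mathbb E\nu(x+\sigma Z)^2$. Then
$$v_t(x)=\phi(1/\varepsilon)\le|\nu|^2\,\mathbb E(1+D(Z)/\varepsilon)^2.$$
Take a maximizer $y$ for $|\nu|$, with first row zero. On the event $D(Z-(2\varepsilon+1)y)\le1$, we have $\nu(Z)\ge2\varepsilon|\nu|$. Since $y$ lies in a fixed compact set, this event has probability at least some $\pi_0>0$ independent of $t$.

The average of $\nu(x+z)^2$ and $\nu(x-z)^2$ is at least $\max\{\nu(x),\nu(z)\}^2$. Therefore
$$\phi(1/\varepsilon)-\phi(0)\ge3\pi_0|\nu|^2\ge\delta\mu_t^2,\tag{3}$$
where $\delta\in(0,1)$ does not depend on $t$ or $x$.

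It follows that $\delta\mu_t^2D^2\le v_t\le\mu_t^2D^2$. Applying $\mathcal P^s$ gives $\delta\mu_s^2\mu_t^2\le\mu_{s+t}^2\le\mu_s^2\mu_t^2$. Also $\mu_1>0$, because $W\ne J$. Fekete's lemma now yields $\rho=\rho(\varepsilon)>0$ with
$$\delta^{1/2}\rho^tD\le\nu_t\le\delta^{-1/2}\rho^tD.\tag{4}$$

**Monotonicity.** For $\varepsilon'<\varepsilon$, convexity of $\phi$ and (3) give $\phi(1/\varepsilon')\ge(1+\delta')v_t(x)$, where $\delta'=\delta(\varepsilon/\varepsilon'-1)$. By induction, replacing $\varepsilon$ with $\varepsilon'$ multiplies $v_t$ by at least $(1+\delta')^t$. Thus $\rho$ is strictly decreasing. Set $\varepsilon_c=\inf\{\varepsilon:\rho(\varepsilon)<1\}$. Then $\rho<1$ above $\varepsilon_c$ and $\rho>1$ below it.

**Perturbations.** For a valid estimator, Lemma 1(a) gives
$$\mathbb E[\nu_j(X_{k+1}-U_{k+1})^2\mid\mathcal F_k]\ge\nu_{j+1}(X_k)^2,$$
with equality if $S_k=D(X_k)$. Moreover, $\nu_j(U_{k+1})\le\delta^{-1/2}\rho^jg$. In case (a), iterating the triangle inequality in $L^2$ gives
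$$\|D(X_t)\|_{L^2}\le\delta^{-1/2}\Big(\rho^tD(X_0)+\frac g{1-\rho}\Big).$$
In case (b), the reverse triangle inequality gives
$$\mathbb E[D(X_{t+1})^2\mid\mathcal F_1]^{1/2}\ge\rho^t\Big(\delta^{1/2}D(X_1)-\frac{\delta^{-1/2}g}{\rho-1}\Big).$$
We have $D(X_1)\ge D(X_0)D(WZ_0)/\varepsilon-D(X_0)-g$, and $D(WZ_0)$ is unbounded. So the bracket exceeds one with a positive probability that is bounded below independently of the estimator. ∎

**Remark 1.** The bound in (a) uses only $S_t\le D(X_t)$. Hence an estimator that overestimates by a factor of at most $A$ is bounded in mean square for $\varepsilon>A\varepsilon_c$.

### B. Value of the Critical Budget

**Theorem 2.** *Under Assumption 1, let $\omega=\min_iW_{ii}-1/N$. For every $d\ge1$,*
$$\max\{c\Theta-CL,\ \omega L/2\}\le\varepsilon_c\le C\Theta.$$
*In particular, every lazy network has $\omega\ge1/6$ and*
$$\varepsilon_c\asymp d\sqrt R+\sqrt d\,\beta+\ln N.$$

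The proof is given in the Appendix.

**Corollary 1.** *Suppose also that $W$ is lazy and normal, for example symmetric or circulant. Let $t_{\rm hit}$ and $t_{\rm cov}$ be the maximal expected hitting and cover times of the chain $P=WW^T$. Then*
$$\varepsilon_c\asymp d\sqrt{t_{\rm hit}/N}+\sqrt{d\,t_{\rm cov}/N}+\ln N.$$

*Proof.* Normality gives $W^k(W^T)^k=P^k$, so $R_{ij}=(e_i-e_j)^T(I-P)^+(e_i-e_j)$. This is the effective resistance for the conductances $P_{ij}$, whose total is $N$. The commute time identity [10] gives $t_{\rm hit}\le NR\le2t_{\rm hit}$, and Fact 2 gives $t_{\rm cov}\asymp N\beta^2$. ∎

## V. Examples

### A. Effect of the Topology

For the lazy simple random walk on a regular graph, $I-W\preceq I-P\preceq2(I-W)$. The resistances of $W$ and $P$ thus agree within a factor of two. By Fact 2 and the Sudakov–Fernique inequality, we may use the known times of the simple random walk [10].

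For the 2-Out graph, $W=(I+\Pi)/2$ with $\Pi$ the cyclic shift, and $P$ is the lazy walk on the cycle. Corollary 1 gives Table II.

**Table II. Orders of magnitude**

| Network | $t_{\rm hit}$ | $t_{\rm cov}$ | $\varepsilon_c$ |
|---|---|---|---|
| Regular expander | $N$ | $N\ln N$ | $d+\ln N$ |
| Two-dimensional torus | $N\ln N$ | $N\ln^2N$ | $d\sqrt{\ln N}+\sqrt d\ln N$ |
| 2-Out | $N^2$ | $N^2$ | $d\sqrt N$ |

On the torus with $1\ll d\ll\ln N$, the cover-time term dominates both other terms.

### B. Comparison of 2-Out and EXP

The EXP graph on $N=2^n$ nodes uses $W_t=(I+\Pi^{2^{t\bmod n}})/2$. It varies with time, so we treat it directly.

A product $\Phi$ of $j\le n$ consecutive matrices has $2^j$ entries equal to $2^{-j}$ in each row. For $j\ge n$ it equals $J$, as shown in [11]. Inequality (6) of the Appendix, with $q=8L$ and a maximum over $\mathcal A$, gives $\|D(\Phi Z)\|_{L^2}\le C2^{-j/2}L$. Expanding (1) with $S_t=D(X_t)$ yields
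$$\|S_t\|_{L^2}\le D(X_0)+ng+\frac{CL}{\varepsilon}\max_{k<t}\|S_k\|_{L^2}.$$

Hence, for $C(d+\ln N)\le\varepsilon\le cd\sqrt N$, the real sensitivity on EXP is bounded in mean square while every valid estimator on 2-Out explodes. Both graphs have degree two and weights $1/2$.

From experiments that synchronize every four or five rounds, [1] conjectures that topology affects sensitivity mainly through degree. It also suggests transferring settings from small networks to large ones. Neither conclusion extends to the protocol without synchronization.

### C. Limits of Partial Communication

In the setting of Corollary 1, let $\varepsilon\ge C\ln N$ and
$$d^*=\min\big\{\varepsilon\sqrt{N/t_{\rm hit}},\ \varepsilon^2N/t_{\rm cov}\big\}.$$
If PartPSP shares at most $cd^*$ parameters and uses the real sensitivity, that sensitivity stays bounded in mean square. If it shares more than $Cd^*$, every valid estimator explodes.

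## VI. Conclusion

Below a critical budget, sensitivity explosion in DPPS cannot be avoided by better estimation. We determined that budget up to universal constants for fixed lazy networks, and expressed it through hitting and cover times for normal weights. Our results concern mean-square behavior, and we have not optimized the constants. Whether an estimator that sends one scalar per round can come within a constant factor of $\varepsilon_c$ remains open.

## Appendix: Proof of Theorem 2

### A. Lemmas for the Lower Bound

The first lemma finds an exactly Gaussian field inside adaptively scaled noise. It adapts the classical idea of running a martingale on its own variance clock.

**Lemma 3.** *Consider a Gaussian run from $x$ with bounded $\sigma_k$. Fix $\alpha>0$ and integers $\ell\ge0$ and $0\le p\le t$. Suppose that $\alpha r(\ell)\le H$, and that $\sum_{k<t}\sigma_k^2w_{\ell+t-k}(\theta)\le H^2$ almost surely for all $\theta\in\mathcal A$. Let*
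$$\mathcal E=\Big\{\sum_{k=t-i}^{t-1}\sigma_k^2\ge\alpha^2(i-p)\ \text{ for all }0\le i\le t\Big\}.$$
*Then $D(W^\ell Y_t)\ge\alpha\Gamma(\ell+p,\ell+t)-20H$ with probability at least $\Pr(\mathcal E)-0.02$.*

*Proof.* Let $B_k=W^{\ell+t-k}(W^T)^{\ell+t-k}$. Since $WW^T\preceq I$, these matrices increase with $k$ in the semidefinite order. Define $\tau_0=0$ and
$$\tau_{k+1}=\min\{\tau_k+\sigma_k^2/\alpha^2,\ k+1,\ t-p\},\qquad K_k=\alpha^2\int_{\tau_k}^{\tau_{k+1}}B_{\lfloor u\rfloor}\,du.$$
Then $0\preceq K_k\preceq\sigma_k^2B_k$ and $\sum_{k<t}K_k\preceq\Sigma:=\alpha^2\sum_{k<t-p}B_k$. Unrolling the recursion gives
$$\tau_t=\min_{0\le i\le t}\Big[\min\{t-i,t-p\}+\alpha^{-2}\sum_{k=t-i}^{t-1}\sigma_k^2\Big].$$
On $\mathcal E$ this equals $t-p$, so $K_t:=\Sigma-\sum_{k<t}K_k$ vanishes there.

On an enlarged probability space, write $\sigma_kW^{\ell+t-k}G_k=\xi'_k+\xi''_k$. Given the past, the two terms are independent centered Gaussian matrices. Their columns are i.i.d., with covariances $K_k$ and $\sigma_k^2B_k-K_k$ respectively. Add a last term $\xi'_t$ with column covariance $K_t$, and set $\xi''_t=0$. Let $\xi'=\sum_k\xi'_k$, $\xi''=\sum_k\xi''_k$ and $z=W^{\ell+t}x$. On $\mathcal E$,
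$$W^\ell Y_t=z+\xi'+\xi''.$$

Fix $\lambda\in\mathbb R^{N\times d}$ and $\theta\in\mathcal A$. Let $\chi_k$ be the conditional variance of $\langle\theta,\xi''_k\rangle$, so that $\sum_k\chi_k\le H^2$. The processes
$$\exp\sum_{k<n}\Big(\mathrm i\langle\lambda,\xi'_k\rangle+\tfrac12\operatorname{tr}\lambda^TK_k\lambda\Big)\qquad\text{and}\qquad\Big(\sum_{k<n}\langle\theta,\xi''_k\rangle\Big)^2-\sum_{k<n}\chi_k$$
are martingales. By conditional independence, so is their product.

Since $\sum_{k\le t}K_k=\Sigma$ is deterministic, the first martingale shows that $\xi'$ has i.i.d. $\mathcal N(0,\Sigma)$ columns. The product shows that
$$\mathbb E\Big[e^{\mathrm i\langle\lambda,\xi'\rangle}\Big(\langle\theta,\xi''\rangle^2-\sum_k\chi_k\Big)\Big]=0\quad\text{for all }\lambda.$$
By uniqueness of Fourier transforms, $\mathbb E[\langle\theta,\xi''\rangle^2\mid\xi']\le H^2$.

Let $\theta^*\in\mathcal A$ attain $D(z+\xi')$. It is a function of $\xi'$, so $\langle\theta^*,\xi''\rangle\ge-10H$ with probability at least $0.99$.

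By symmetry, $\mathbb ED(z+\xi')\ge\mathbb ED(\xi')=\alpha\Gamma(\ell+p,\ell+t)$. The Gaussian Poincaré inequality gives $\operatorname{Var}D(z+\xi')\le\alpha^2r(\ell)^2\le H^2$. Hence $D(z+\xi')\ge\alpha\Gamma(\ell+p,\ell+t)-10H$ with probability at least $0.99$. On $\mathcal E$, we have $D(W^\ell Y_t)\ge D(z+\xi')+\langle\theta^*,\xi''\rangle$, which proves the claim. ∎

**Lemma 4.** *Let $\varepsilon$ be stable, and run Algorithm 1 from $x$ with $D(W^{3T}x)\ge1$. Let $\ell\ge2m$, and let $t\in[60m,T]$ be a multiple of $m$. With probability at least $0.97-4H^2a^2r(T)^2$,*
$$D(W^\ell Y_t)\ge\tfrac12\min\{H,\tfrac12\}\,a\,\Gamma(\ell+60m,\ell+t)-20H.$$

*Proof.* Each block has energy at most $H^2a^2m$. Monotonicity of $w_k$ and Lemma 2 give
$$\sum_{k<t}\sigma_k^2w_{\ell+t-k}(\theta)\le H^2a^2m\sum_{i\ge0}w_{\ell+im}(\theta)\le H^2a^2r(\ell-m)^2\le H^2.\tag{5}$$

Choose $\theta$ with $\langle\theta,W^{3T}x\rangle\ge1$. For $k\le T$, the martingale $\langle\theta,W^{3T-k}Y_k\rangle$ is at most $D(W^mY_k)$. By (5) with $(\ell,t)=(2T,T)$, its variance is at most $H^2a^2r(T)^2$. By Kolmogorov's inequality, all levels are at least $\min\{H,1/2\}$ except with probability $4H^2a^2r(T)^2$.

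Each block succeeds with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, fewer than a quarter of $n$ given consecutive blocks succeed with probability at most $e^{-n/8}$. We have $\sum_{n\ge60}e^{-n/8}<0.01$. So with probability at least $0.99$, a quarter of the last $n$ blocks before time $t$ succeed, simultaneously for all $60\le n\le t/m$.

These two events imply $\mathcal E$ with $p=60m$ and $\alpha=\frac12\min\{H,\frac12\}a$. Lemma 2 gives $\alpha r(\ell)\le H$, so Lemma 3 applies. ∎

### B. Lemmas for the Upper Bound

We use Bernstein's inequality in the following form. Let $A_k$ be $\mathcal F_k$-measurable matrices with $\sum_k\|A_k\|_F^2\le v$ and all entries at most $b$ in absolute value. Then
$$\Big\|\sum_k\langle A_k,Z_k\rangle\Big\|_{L^q}\le C(\sqrt{qv}+qb),\qquad q\ge1.\tag{6}$$
This follows by iterating the bound $(1-\lambda^2)^{-1}\le e^{2\lambda^2}$, for $|\lambda|\le1/2$, on the Laplace moment generating function.

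In this subsection, $m=\lceil(\ln N)/d\rceil$, so $\ln N\le dm\le L$. Block $j$ consists of the times in $[jm,(j+1)m)$. For an adapted sequence $\sigma_k\ge0$, let $\bar\sigma_j$ be its maximum on block $j$, and define
$$F_j(\sigma)=\max_{jm\le t<(j+1)m}D\Big(\sum_{k<t}\sigma_kW^{t-k}Z_k\Big),\qquad M_j(\sigma)^2=\max_{1\le n\le j+1}\frac1n\sum_{l<n}\bar\sigma_{j-l}^2.$$

**Lemma 5.** *If $M_j(\sigma)\le1$ almost surely, then $\|F_j(\sigma)\|_{L^8}\le C\Theta$.*

*Proof.* On blocks $j-1$ and $j$, we have $\sigma_k\le\sqrt2$. For each $t$ and $\theta\in\mathcal A$, their contribution satisfies (6) with $v=8dm$ and $b=\sqrt2$. There are at most $mN^22^d\le e^{3L}$ pairs $(t,\theta)$. Taking $q=8L$ bounds the $L^8$ norm of the maximum by $CL$.

The older blocks contribute at most $D(y)$, where
$$y=\sum_{k<(j-1)m}\sigma_kW^{jm-k}Z_k.$$
Fix nodes $i\ne i'$ and put $z_\ell=\|(e_i-e_{i'})^TW^\ell\|_2^2$. This sequence is nonincreasing with sum $R_{ii'}$. Times in block $j-n-1$ have lag $jm-k>nm$, and $\sum_{l=1}^n\bar\sigma_{j-l-1}^2\le n+2\le3n$. Summation by parts and $z_{nm}\le R_{ii'}/(nm)$ give
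$$\sum_k\sigma_k^2z_{jm-k}\le3m\sum_{n\ge1}z_{nm}\le3R_{ii'},\qquad\max_k\sigma_k^2z_{jm-k}\le3R_{ii'}/m.$$
Apply (6) to each of the $2^d$ sign vectors. For $d\le q\le32dm$,
$$\big\|\,\|y_i-y_{i'}\|_1\big\|_{L^q}\le C2^{d/q}\big(\sqrt{qdR_{ii'}}+q\sqrt{R_{ii'}/m}\big)\le C\sqrt{qdR_{ii'}}.\tag{7}$$

Let $n_0$ be the least integer with $2^{n_0}\ge16d$. Let $n_1\ge n_0$ be the least integer with $2^{2^{n_1}}\ge N$. Then $2^{n_1}\le32dm$. Take the sets of Fact 1, replace $V_{n_1}$ by $[N]$, and set
$$\Xi=\max_{n_0\le n\le n_1}\ \max_{\substack{i,i'\in V_n\cup V_{n-1}\\ i\ne i'}}\frac{\|y_i-y_{i'}\|_1}{\sqrt{2^ndR_{ii'}}}.$$
Level $n$ has at most $8^{2^n}$ pairs. By (7) and Markov's inequality, $\Pr(\Xi>u)\le\sum_{n\ge n_0}(8C/u)^{2^n}$. Since $2^{n_0}\ge16$, this gives $\|\Xi\|_{L^8}\le C$.

Connect each node to its nearest points in $V_{n_1},\dots,V_{n_0}$, in that order. The triangle inequality yields
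$$D(y)\le C\,\Xi\sqrt d\Big(2^{n_0/2}\sqrt R+\max_i\sum_n2^{n/2}\operatorname{dist}(i,V_n)\Big)\le C\,\Xi\,(d\sqrt R+\sqrt d\,\beta).\qquad∎$$

We remove the almost-sure bound by a stopping-time argument of the kind in [12]. Related estimates for suprema of martingales appear in [13].

**Lemma 6.** *For every adapted $\sigma\ge0$, $\ \|F_j(\sigma)\|_{L^4}\le C\Theta\|M_j(\sigma)\|_{L^4}$.*

*Proof.* Write $M=M_j(\sigma)$, and consider only $k<(j+1)m$. Let $M^{(k)}$ be the value of $M_j$ when all entries after time $k$ are set to zero. It is adapted and nondecreasing in $k$. For $n\in\mathbb Z$, put
$$\sigma_k^{[n]}=\sigma_k\mathbf 1\{2^{n-1}<M^{(k)}\le2^n\}.$$
Then $\sigma=\sum_n\sigma^{[n]}$ and $M_j(\sigma^{[n]})\le2^n$.

The sequence $\sigma^{[n]}$ vanishes before the first $k$ with $M^{(k)}>2^{n-1}$. Conditioning on the value of this stopping time does not change the law of the noise from that time on. Lemma 5 therefore gives
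$$\mathbb EF_j(\sigma^{[n]})^8\le(C\Theta2^n)^8\Pr(M>2^{n-1}).$$
So $Q=\sum_n2^{-4n}F_j(\sigma^{[n]})^8$ satisfies $\mathbb EQ\le C\Theta^8\mathbb EM^4$. Finally,
$$F_j(\sigma)\le\sum_{n:\,2^{n-1}<M}2^{n/2}Q^{1/8}\le CM^{1/2}Q^{1/8},$$
and the Cauchy–Schwarz inequality gives $\mathbb EF_j(\sigma)^4\le C\Theta^4\mathbb EM^4$. ∎

### C. Main Proof of Theorem 2

**Upper bound.** Run the reference process from $x$ and put $\sigma_k=D(X_k)/\varepsilon$. All its moments are finite, and
$$\varepsilon\bar\sigma_j\le D(W^{jm}x)+F_j(\sigma).$$
The Hardy–Littlewood maximal inequality in $\ell^2$ gives $\sum_{j\le n}M_j^4\le C\sum_{j\le n}\bar\sigma_j^4$. With $E_n=(\sum_{j\le n}\mathbb E\bar\sigma_j^4)^{1/4}$, Lemma 6 yields
$$\varepsilon E_n\le\Big(\sum_{j\ge0}D(W^{jm}x)^4\Big)^{1/4}+C\Theta E_n.$$
If $\varepsilon>C\Theta$, then $E_n$ is bounded, so $v_t(x)\to0$. By (4), $\rho<1$. Thus $\varepsilon_c\le C\Theta$.

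**Lower bound.** Fix a stable $\varepsilon$. We claim that every attainable pair satisfies
$$\Lambda(m,a):=a\,\Gamma(512m,\infty)<10^5.\tag{8}$$
When $H=1/10$, the probability in Lemma 4 exceeds $1/2$, because $ar(T)\le ar(m)\le1$.

*Step 1: no single time scale contributes much.* We show that every attainable pair satisfies
$$a\Gamma(u,2u)\le640\qquad\text{for }u=2^im,\ i\ge9.\tag{9}$$
Let $T=u/4$, and suppose that $a\Gamma(7T/2,4T)>80$. Apply Lemma 4 with $H=1/10$, $\ell=3T$ and $t=T$. If $D(W^{3T}x)\ge1$, then $D(W^{3T}Y_T)\ge2$ with probability at least $1/2$.

By Lemma 1(b) and homogeneity, the nonzero function $f=D(W^{3T}\cdot)^2$ satisfies $\mathcal P^Tf\ge f$. Hence $v_{nT}\ge\mathcal P^{nT}f\ge f$ for all $n$, which contradicts stability. So $a\Gamma(7T/2,4T)\le80$. The interval $(u,2u]$ is the union of eight right shifts of $(7T/2,4T]$, and (9) follows.

*Step 2: choice of the next scale.* Suppose that $\Lambda=\Lambda(m,a)\ge10^5$. Let $u=2^im$, with $i\ge9$, be minimal with $a\Gamma(u,\infty)\le\Lambda/2$. Then $u\ge1024m$ and $a\Gamma(u/2,\infty)>\Lambda/2$. Subadditivity and (9) give
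$$a\Gamma(512m,u)\ge\Lambda/2,\qquad a\Gamma(2^{13}u,\infty)\ge\Lambda/2-14\cdot640\ge\Lambda/4.\tag{10}$$

*Step 3: fluctuations beyond that scale are small.* Apply Lemma 4 with $H=1/10$, $\ell=2m$ and $t=T=u$. If $D(W^{3u}x)\ge1$, then with probability at least $1/2$,
$$D(W^mY_u)\ge D(W^{2m}Y_u)\ge\Lambda/40-2\ge\Lambda/50.$$
Apply $\mathcal P^u$ to inequality (2) for the pair $(m,a)$, and use Lemma 1(b). This gives
$$\frac1m\sum_{k<m}v_{u+k}(x)\ge\frac{\varepsilon^2}2\Big(\frac{a\Lambda}{100}\Big)^2D(W^{3u}x)^2\quad\text{for all }x.$$
By Lemma 2, $ar(3u)\le100/\Lambda\le10^{-3}$.

*Step 4: the pair $(16u,4a)$ is attainable.* Let $D(W^{16u}x)\ge1$, and run Algorithm 1 with $H=32$ and $T=4u$. By Step 3, $4H^2a^2r(T)^2<0.01$.

Consider the $n=2u/m$ blocks that start in $[2u,4u)$. By Lemma 4 with $\ell=2m$ and by (10), at each such starting time $t$,
$$D(W^mY_t)\ge\Lambda/8-640\ge32$$
with probability at least $0.96$. By Markov's inequality, at most $n/8$ of these blocks have level below $32$, with probability at least $0.68$. At least $n/4$ of them succeed, with probability at least $0.99$.

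Thus, with probability above $1/2$, the energy is at least
$$\frac n8\cdot32^2a^2m=(4a)^2\cdot16u.$$
Setting $\sigma_k=0$ from time $4u$ on proves attainability.

*Step 5: contradiction.* By (10), $\Lambda(16u,4a)\ge\Lambda$. Iterating gives attainable pairs with $\Lambda\ge10^5$ and arbitrarily large $m$. For large $m$, we have $D(W^my)\le D(y)/2$ for all $y$, so $\Gamma(1024m,\infty)\le\frac12\Gamma(512m,\infty)$. Then (9) gives $\Lambda\le640+\Lambda/2$, a contradiction. This proves (8).

*Step 6: evaluation.* Symmetry of the noise gives $\mathcal PD\ge\varepsilon^{-1}\mathbb E[D(WZ)]\,D$. Iterating, and using $v_t\ge(\mathcal P^tD)^2$, shows that stability requires
$$\varepsilon\ge\mathbb ED(WZ)\ge\Gamma(0,1),\tag{11}$$
where the second inequality is the Laplace–Gaussian comparison from Lemma 1.

We have $\Gamma(0,512)\le512\,\Gamma(0,1)$. Combining (11) with (8) for the pair $(1,1/\varepsilon)$ gives $\Gamma(0,\infty)\le C\varepsilon$. Also $\Gamma(-1,0)=\mathbb ED(G)\le2\sqrt{d\ln|\mathcal A|}\le CL$.

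The matrix defining $\Gamma(-1,\infty)$ has $d$ independent columns distributed as $\eta$. Fixing a pair of nodes that attains $R$, or fixing $s=\mathbf 1$, gives
$$\max\big\{\sqrt{2/\pi}\,d\sqrt R,\ 2\sqrt d\,\beta\big\}\le\Gamma(-1,\infty)\le C\varepsilon+CL.$$
Hence $\varepsilon\ge c\Theta-CL$.

Finally, suppose $\omega>0$ and write $\|x\|_*=\max_i\|x_i\|_1$. Each row of $JZ$ is the mean of the rows of $WZ$, so $D(WZ)\ge\|(W-J)Z\|_*$. Let $\Delta$ be a diagonal matrix of independent random signs. Averaging over $\Delta$ and using Jensen's inequality gives
$$\mathbb E\|(W-J)Z\|_*=\mathbb E\|\Delta(W-J)\Delta Z\|_*\ge\omega\,\mathbb E\|Z\|_*\ge\omega\max\{d,\ln N\}.$$
By (11), $\varepsilon\ge\omega L/2$. Every $\varepsilon>\varepsilon_c$ is stable, so both lower bounds hold for $\varepsilon_c$. ∎
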